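# Recovery of bandlimited signals from unordered partial samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a bandlimited signal is determined by its samples when their order is lost. Consider signals in $L^2(\mathbb R^d)$ with spectrum in $[-\pi,\pi]^d$, for which the Nyquist density is 1. For every $D>2$ we give an explicit set of uniform density $D$ whose unordered samples determine every such signal, even after finitely many erasures at unknown locations. No decay assumption is needed. The set consists of shrinking clusters of bounded cardinality. In contrast, no separated set determines all signals from unordered samples, however dense it is. The factor 2 is optimal in two senses. On the real line, no set of Beurling–Malliavin density less than 2 works. In every dimension, among the sets that work and whose reproducing kernels form a frame, the least lower Beurling density is exactly 2. The last bound follows from a necessary condition valid for all frames of infinite-dimensional Hilbert spaces.

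*MSC:* 42C15, 94A20, 30D15

*Keywords:* Self-located robust frames; Unlabeled sensing; Bandlimited signals; Beurling density; Erasure recovery

## 1. Introduction

Sampling theory represents a signal of finite bandwidth by a sequence of its values. The classical reconstruction formulas use both the values and the positions at which they were taken. When samples come from anonymous sensors, or pass through a channel that reorders and drops them, the link between values and positions is lost. This paper asks which sets of sampling points survive this loss. We first fix some notation.

A sequence $\{\varphi_i\}_{i\in I}$ in a Hilbert space $\mathcal H$ is a frame if $\sum_i|\langle f,\varphi_i\rangle|^2$ lies between two positive constant multiples of $\|f\|^2$ for all $f\in\mathcal H$. Let $PW$ be the space of all $f\in L^2(\mathbb R^d)$ whose Fourier transform $\int f(x)e^{-ix\cdot\xi}dx$ is supported in $[-\pi,\pi]^d$. For $f\in PW$,

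$$f(\lambda)=\langle f,\varphi_\lambda\rangle,\qquad \varphi_\lambda(x)=\prod_{i=1}^d\operatorname{sinc}(x_i-\lambda_i),\qquad \operatorname{sinc}t=\frac{\sin\pi t}{\pi t},$$

and $\{\varphi_\lambda\}_{\lambda\in\mathbb Z^d}$ is an orthonormal basis.

A set $\Lambda\subset\mathbb R^d$ is *separated* if the distances between its points are bounded below. It is *relatively separated* if it is a finite union of separated sets, and then $\sum_{\lambda\in\Lambda}|f(\lambda)|^2\le C\|f\|^2$ on $PW$. The Beurling densities $D^-(\Lambda)$ and $D^+(\Lambda)$ are the lower and upper limits of $\#(\Lambda\cap Q)/|Q|$ over cubes $Q$ whose side tends to infinity. If they agree, their value is the *uniform density*. Landau [10] showed that $D^-(\Lambda)\ge1$ when $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ is a frame.

In finite dimensions, the number of unordered coefficients needed is known. Han and Sun [8] recovered almost all signals from rearranged frame coefficients. Han, Lv and Sun [7] introduced self-located robust frames, which determine all signals from unordered partial coefficients. In dimension $n$, they proved that at least $2n-1$ coefficients must be received and that $2n$ suffice for a random frame. Unnikrishnan, Haghighatshoar and Vetterli [17] obtained the threshold $2n$ for random matrices independently. See [6,16] for more general families of linear maps, and [5] for polynomials over large finite fields.

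These results suggest a sampling theorem without order at twice the Nyquist density. Their proofs, however, exclude bad rearrangements one at a time by genericity. An infinite sequence has uncountably many rearrangements, and a mismatch between two sequences can be pushed off to infinity. We use the following version of the notion in [7].

**Definition 1.1.** A sequence $\{\varphi_i\}_{i\in I}$ in $\mathcal H$ is *self-located* if

$$\langle f,\varphi_i\rangle=\langle g,\varphi_{\sigma(i)}\rangle\quad\text{for all } i$$

implies $f=g$ for every permutation $\sigma$ of $I$. It is *self-located robust* if the same holds for every bijection $\sigma:I\setminus E\to I\setminus E'$ with $E,E'$ finite. A set $\Lambda\subset\mathbb R^d$ has one of these properties if $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ has it in $PW$.

To allow for noise, and for the loss of all small samples, we need one more notion.

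**Definition 1.2.** Two signals $f,g\in PW$ are *$(m,\tau)$-matched* on $\Lambda$ if there is a bijection $\sigma:A\to A'$ between subsets of $\Lambda$ such that $|f(\lambda)-g(\sigma(\lambda))|\le\tau$ on $A$, and at most $m$ of the unmatched samples $f(\lambda)$, $\lambda\in\Lambda\setminus A$, and $g(\lambda)$, $\lambda\in\Lambda\setminus A'$, exceed $\tau$ in modulus.

Our main result is that relatively separated self-located robust sets exist with every uniform density $D>2$, in every dimension. They are given by a formula, and they determine all of $PW$. On bounded sets of signals, the recovery is continuous with respect to locally uniform convergence. The result concerns identifiability: we give neither an efficient algorithm nor a quantitative noise tolerance.

The points of these sets come in clusters whose diameters tend to zero. The usual sampling geometries cannot be used instead, since we prove that no separated set is self-located. In particular every separated jittered lattice fails, at any rate of oversampling. This is a sharp contrast with the genericity results of [7,17].

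We also show that the constant 2 is optimal. On $\mathbb R$, a self-located set has Beurling–Malliavin density at least 2. On $\mathbb R^d$, a self-located frame $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ has $D^-(\Lambda)\ge2$, and equality is attained.

The closest earlier results on functions of a continuous variable that we know concern other kinds of missing information. Kumar [9] showed that a periodic bandlimited field is not determined by unordered samples at unknown uniformly random positions. Thakur [15] showed that twice the Nyquist rate is critical for recovering real bandlimited functions up to sign from ordered, unsigned samples. In his theorem separated sets do suffice. For clustered samples with known order, see [1].

Section 2 constructs self-located robust sets. Section 3 proves the density conditions, and Section 4 treats separated sets.

## 2. Explicitly given self-located robust sets

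In this section we prove the following sampling theorem.

**Theorem 2.1.** *Let $d\ge1$.*

(i) *For every $D>2$ there is a relatively separated self-located robust set $\Lambda\subset\mathbb R^d$ of uniform density $D$.*

(ii) *There is a self-located robust set $\Lambda\subset\mathbb R^d$ with $D^-(\Lambda)=2$ such that $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ is a frame for $PW$.*

*These sets have the following stability property. For all $m\ge0$ and $\eta,R>0$ there is $\tau>0$ such that any $(m,\tau)$-matched $f,g\in PW$ with $\|f\|,\|g\|\le1$ satisfy $|f-g|\le\eta$ on $[-R,R]^d$.*

**Remark 2.2.** The conclusion cannot be replaced by $\|f-g\|\le\eta$ for any infinite relatively separated set. Choose $t_n\in\Lambda$ with $|t_n|\to\infty$ such that $\Lambda-t_n$ converges on bounded sets, with multiplicities. For large $n,n'$, the unit vectors $\varphi_{t_n}$ and $\varphi_{t_{n'}}$ are $(0,\tau)$-matched, and they are nearly orthogonal if $|t_n-t_{n'}|$ is large. Infinite-dimensional phase retrieval has a similar instability [4].

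### 2.1. Construction of the sets

Fix $h\ge1$ and an even integer $r>2h+4$. By a *line* we mean a set $\mathbb R\times\{w\}$ with $w\in\mathbb Z^{d-1}$. For $d=1$ the only line is $\mathbb R$. Enumerate $h\mathbb Z\times\mathbb Z^{d-1}$ as $x_1,x_2,\dots$, and choose $r_k\in\{2,r\}$, so that:

(A) On each line, the first coordinates appear in the order $0,h,-h,2h,-2h,\dots$.

(B) For each line there are infinitely many $K$ such that $x_k$ lies on that line and $r_k=r$ whenever $\sqrt K<k\le K$.

This can be done in stages, visiting every line infinitely often. If $K_0$ points have been listed, append the next points of the current line, with $r_k=r$, until $(K_0+1)^2$ points are listed.

Let $e_1=(1,0,\dots,0)$, $\varepsilon_k=2^{-(r+1)^k}$ and $t_j(z)=j/(1+jz)$. Define

$$\Lambda=\bigcup_{k\ge1}\Lambda_k,\qquad \Lambda_k=\{x_k+\varepsilon_k\,t_j(1/k)\,e_1:\ 0\le j<r_k\}.\tag{2.1}$$

The cluster $\Lambda_k$ has diameter less than $r\varepsilon_k\le1/4$, so $\Lambda$ is relatively separated.

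For part (i), take an even $r\ge D$ with $r(1-2/D)>4$. Put $h=r/D$ and $r_k=r$ for all $k$. For example, when $d=1$ and $D=3$ we may take

$$\Lambda=\Big\{\tfrac{14}{3}(-1)^k\lfloor k/2\rfloor+2^{-15^k}\frac{jk}{j+k}:\ k\ge1,\ 0\le j\le13\Big\}.$$

For part (ii), take $h=1$ and $r=8$. After the $s$-th stage, choose a cube of side $s$ containing no listed point. List its lattice points and their unlisted predecessors under (A), all with $r_k=2$. Then $D^-(\Lambda)=2$. Since $\Lambda\supset\mathbb Z^d$, the kernels form a frame.

### 2.2. Two preliminary lemmas

The first lemma removes the unknown permutation. It shows that matched samples force many near coincidences within single clusters.

Put $\rho_k=\varepsilon_k^r$, so that $\varepsilon_{k+1}=\varepsilon_k\rho_k$. For real $f,g\in PW$, let $s_k$ be the least number of closed intervals of length $\rho_k$ that cover $f(\Lambda_k)\cup g(\Lambda_k)$. Let $Z_J$ be the total number of nonzero samples of $f$ and of $g$ on $\Lambda_1\cup\dots\cup\Lambda_J$.

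**Lemma 2.3.** *Let $f_n,g_n\in PW$ be real, of norm at most 1, and $(m,\tau_n)$-matched on the set* (2.1), *with $\tau_n\to0$. Suppose that they converge locally uniformly to $f,g\in PW$. Then for all large $J_0$ and all $J>J_0$,*

$$\sum_{J_0<k\le J}s_k\le \tfrac12Z_J+2J+m+2.\tag{2.2}$$

**Proof.** Functions in the unit ball of $PW$ are uniformly bounded and uniformly Lipschitz. Let $E_n$ be the list of unmatched samples of modulus greater than $\tau_n$, padded with zeros to length $m$. Passing to a subsequence, we may assume that $E_n\to E$.

Let $A_n$ be the list of samples of $f_n$ and $g_n$ on $\Lambda_1\cup\dots\cup\Lambda_J$, followed by $E_n$. Let $A$ be the limiting list. We claim that

$$\big|\{t>0:\ \text{the number of entries of $A$ exceeding $t$ is odd}\}\big|\le C\varepsilon_{J+1}.\tag{2.3}$$

Fix $\delta>0$ and $n$ with $\tau_n<\delta$. For $t>2\delta$, let $N(t)$ be the total number of samples of $f_n$ and $g_n$ on $\Lambda$ that exceed $t$. This number is finite. We compute its parity in two ways.

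First, a matched pair contributes 0 or 2 unless $t$ lies between its two values. In that case both values exceed $\delta$, and there are at most $C\delta^{-2}$ such pairs. So, outside a set of $t$ of measure $C\tau_n\delta^{-2}$, the parity of $N(t)$ is that of the number of entries of $E_n$ exceeding $t$.

Second, the samples of $f_n$ on $\Lambda_k$ contribute 0 or $r_k$ unless $t$ lies in their convex hull, which has length at most $C\varepsilon_k$. The same holds for $g_n$, and $r_k$ is even. So, outside a set of measure $C\varepsilon_{J+1}$, the clusters with $k>J$ do not affect the parity.

Hence an even number of entries of $A_n$ exceed $t$, for all $t>0$ outside a set of measure $2\delta+C\tau_n\delta^{-2}+C\varepsilon_{J+1}$. Let $n\to\infty$, using Fatou's lemma, and then let $\delta\to0$. This proves (2.3).

Write the positive entries of $A$ as $a_1\ge\dots\ge a_p$, and put $a_{p+1}=0$. By (2.3), $a_{2i-1}-a_{2i}\le C\varepsilon_{J+1}$ whenever $2i-1\le p$. This is at most $\rho_J$ for large $J$. The negative entries can be paired in the same way.

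Let $q_k$ be the least number of closed intervals of length $\rho_k$ that cover the samples of $f$ and $g$ on $\Lambda_1\cup\dots\cup\Lambda_k$. We have shown that, for large $J$,

$$q_J\le\tfrac12(Z_J+m)+2.$$

Now take an optimal cover for $q_k$. At least $s_k$ of its intervals meet $f(\Lambda_k)\cup g(\Lambda_k)$. Each of them lies within distance $C\varepsilon_k+\rho_k$ of $f(x_k)$ or of $g(x_k)$. For large $k$ we have $2(C\varepsilon_k+\rho_k)\le\rho_{k-1}$, so two intervals of length $\rho_{k-1}$ contain them all. Therefore

$$q_{k-1}\le q_k-s_k+2.$$

Summing over $J_0<k\le J$ gives (2.2). □

The second lemma turns coincidences within a cluster into an approximate multiple zero. Its proof adapts the classical Wronskian argument that a generic point of a curve is not a Weierstrass point.

For a smooth $F:\mathbb R\to\mathbb R^\nu$, put $W_F=\det(F',F'')$ if $\nu=2$, and $W_F=(F')^2$ if $\nu=1$.

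**Lemma 2.4.** *Let $\nu\in\{1,2\}$ and $B>0$, and let $X$ be a linear subspace of $(\mathbb R^\nu)^r$. Set*

$$Y=\Big\{(y_j)_{0\le j<r}\in X^\perp:\ \sum_jy_j=0\Big\},\qquad \omega=\begin{cases}\dim Y-1,&\nu=2,\\ 2\dim Y,&\nu=1.\end{cases}$$

*There is $C=C(r,X,B)$ with the following property. Suppose that $k\ge C$, that $0<\varepsilon\le1$, that $|F^{(p)}|\le B$ for $p\le2r$, and that*

$$\operatorname{dist}\big((F(\varepsilon t_j(1/k)))_{0\le j<r},\,X\big)\le B\varepsilon^r.$$

*Then $|W_F^{(q)}(0)|\le k^C\varepsilon$ for $0\le q<\omega$.*

**Proof.** Let $\mathbb F=\mathbb R(z)$ be the field of rational functions, and let $Y_0=Y\otimes\mathbb F\subset(\mathbb F^\nu)^r$. This space is closed under differentiation in $z$. For $y\in Y_0$ put

$$\mu_p(y)=\sum_jt_j(z)^p\,y_j\in\mathbb F^\nu,$$

so that $\mu_0(y)=0$. For $p\ge1$ define

$$Y_p=\{y\in Y_0:\mu_1(y)=\dots=\mu_p(y)=0\},\qquad M_p=\mu_p(Y_{p-1}).$$

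The $t_j$ are distinct, so $Y_{r-1}=0$ by the Vandermonde determinant. Hence

$$\sum_{p=1}^{r-1}\dim_{\mathbb F}M_p=\dim Y.\tag{2.4}$$

Since $t_j'=-t_j^2$, we have $\mu_q(y)'=\mu_q(y')-q\mu_{q+1}(y)$. If $y\in Y_p$, it follows that $y'\in Y_{p-1}$ and $\mu_p(y')=p\,\mu_{p+1}(y)$. Thus

$$M_1\supset M_2\supset\dots\supset M_{r-1}.\tag{2.5}$$

Fix $p\le r-1$ and $0\ne\xi\in M_p$. Choose $y\in Y_{p-1}$ with $\mu_p(y)=\xi$. For large $k$, the vector $y(1/k)$ belongs to $Y$ and has norm at most $k^C$, while $|\xi(1/k)|\ge k^{-C}$. Since $Y\subset X^\perp$, the hypothesis and Taylor's formula give

$$O(k^C\varepsilon^r)=\sum_j\big\langle y_j(1/k),F(\varepsilon t_j(1/k))\big\rangle=\frac{\varepsilon^p}{p!}\big\langle\xi(1/k),F^{(p)}(0)\big\rangle+O(k^C\varepsilon^{p+1}).$$

Call a quantity *small* if it is $O(k^C\varepsilon)$, where $C$ may increase from line to line. We have shown that the component of $F^{(p)}(0)$ in the direction of $\xi(1/k)$ is small. Only finitely many pairs $(\xi,y)$ will be used, and they depend only on $X$.

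If $\nu=1$, then (2.4) and (2.5) show that $F^{(p)}(0)$ is small for $1\le p\le\dim Y$. Leibniz's rule gives the assertion.

If $\nu=2$, there are $a\le b$ with $a+b=\dim Y$ and a nonzero $\xi\in\mathbb F^2$ such that $M_p=\mathbb F^2$ for $p\le a$ and $\xi\in M_p$ for $p\le b$. Let $U$ and $V$ be the coordinates of $F$ in an orthonormal basis whose first vector is parallel to $\xi(1/k)$. Then $U^{(p)}(0)$ is small for $1\le p\le b$, and $V^{(p)}(0)$ is small for $1\le p\le a$.

Now $W_F=\pm(U'V''-U''V')$. So $W_F^{(q)}(0)$ is a linear combination of products $U^{(i)}(0)V^{(j)}(0)$ with $i,j\ge1$ and $i+j=q+3$. If $q<a+b-1$, then $i\le b$ or $j\le a$, and every product is small. □

### 2.3. Uniqueness and stability

**Proof of Theorem 2.1.** It suffices to prove the stability property for the set (2.1). Indeed, two signals as in Definition 1.1 are, after a common scaling, in the unit ball and $(m,\tau)$-matched for some $m$ and every $\tau>0$.

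Suppose that stability fails. Take real or imaginary parts and pass to weakly convergent subsequences, which converge locally uniformly. We obtain real $f\ne g$ as in Lemma 2.3. Since signals are determined by their values on $\mathbb Z^d$, there is a line on which $f$ and $g$ differ. Let $\tilde f\ne\tilde g$ be their restrictions to this line. They belong to the one-dimensional space $PW$.

Let $K$ be a large integer given by (B) for this line, and let $\sqrt K<k\le K$. Denote the first coordinate of $x_k$ by $\zeta_k$. By (A), $|\zeta_k|\le hk/2$.

Take an optimal cover for $s_k$, and assign each of the $2r$ samples on $\Lambda_k$ to the first interval containing it. This partitions the $2r$ coordinates of $(\mathbb R^2)^r$ into $s_k$ classes, with equal samples in the same class. Let $X_k$ be the $s_k$-dimensional space of vectors that are constant on each class. The vector of samples lies within $\sqrt{2r}\,\varepsilon_k^r$ of $X_k$. Only finitely many spaces $X_k$ can occur, so the constants below do not depend on $k$.

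We claim that there are a nonzero entire function $W$, independent of $K$, and integers $0\le\omega_k\le2r$ such that

$$|W(\zeta)|\le Ce^{2\pi|\operatorname{Im}\zeta|},\qquad |W^{(q)}(\zeta_k)|\le k^C\varepsilon_k\quad(0\le q<\omega_k),\tag{2.6}$$

$$n_J:=\sum_{\sqrt K<k\le J}\omega_k\ \ge\ (r-4)J-O(\sqrt K)\qquad(\sqrt K<J\le K).\tag{2.7}$$

There are three cases.

(a) *$\tilde f$ and $\tilde g$ are linearly independent.* Since $PW$ contains no nonzero constants, their derivatives are independent too. Hence $W=\tilde f'\tilde g''-\tilde f''\tilde g'$ is not identically zero.

Apply Lemma 2.4 with $\nu=2$ and $X=X_k$. Since $X_k$ contains the vector of all ones, the condition $\sum_jy_j=0$ imposes at most one constraint on $X_k^\perp$. So $\dim Y\ge2r-s_k-1$, and (2.6) holds with $\omega_k\ge2r-s_k-2$. Inequality (2.2), together with $Z_J\le2rJ$, gives (2.7).

(b) *$\tilde f=\alpha u$ and $\tilde g=\beta u$, with $u\ne0$, $\alpha\ne\beta$ and $\alpha\beta\ne0$.* Put $W=(u')^2$ and

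$$X_k'=\{y\in\mathbb R^r:(\alpha y_j,\beta y_j)_j\in X_k\}.$$

This is the kernel of a linear map from a fixed finite family. Hence the samples of $u$ on the cluster lie within $C\varepsilon_k^r$ of $X_k'$.

Form a graph on the $s_k$ classes by joining, for each $j$, the classes of the two coordinates with index $j$. For a vector in $X_k'$, the value on one class determines the values on its connected component. A component with one vertex carries a loop, which forces the value zero because $\alpha\ne\beta$. Therefore $\dim X_k'\le s_k/2$.

Lemma 2.4 with $\nu=1$ gives (2.6) with

$$\omega_k\ge2(r-\dim X_k'-1)\ge2r-s_k-2.$$

Now (2.7) follows as in (a).

(c) *One restriction is zero, say $\tilde g=0$.* Use the notation of (b), with $u=\tilde f$, $\alpha=1$ and $\beta=0$. All samples of $g$ on $\Lambda_k$ belong to one class, so $\dim X_k'\le s_k-1$ and $\omega_k\ge2r-2s_k$. In this case $Z_J\le rJ+r\sqrt K$, and (2.2) again gives (2.7).

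It remains to show that (2.6) and (2.7) are incompatible. Let $H_K$ be the Hermite interpolation polynomial of $W$ at the nodes $\zeta_k$, $\sqrt K<k\le K$, with multiplicities $\omega_k$. For large $K$, its data are bounded by $\delta_K=\exp(-2^{\sqrt K})$.

Distinct nodes are at least 1 apart. Arrange the nodes in increasing order. By induction, the divided differences of order $s$ are at most $2^s\delta_K$ in modulus. Newton's formula gives

$$\sup_{|\zeta|\le hK}|H_K(\zeta)|\le\delta_K\sum_{s<2rK}(4hK)^s\longrightarrow0.$$

Fix $c\in[-1,1]$ with $W(c)\ne0$. The function $W-H_K$ has a zero of order at least $\omega_k$ at $\zeta_k$, and $|\zeta_k-c|\le h(k+2)/2$. Apply Jensen's formula on the circle with center $c$ and radius $R_K=h(K+2)/2$. By (2.6),

$$\sum_{\sqrt K<k\le K}\omega_k\log\frac{K+2}{k+2}\le\frac1{2\pi}\int_0^{2\pi}2\pi R_K|\sin\theta|\,d\theta+O(1)=2hK+O(1).$$

By summation by parts and (2.7), the left side equals

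$$\sum_{\sqrt K<J<K}n_J\log\frac{J+3}{J+2}\ \ge\ (r-4)K-O(\sqrt K\log K).$$

Letting $K\to\infty$, we get $r-4\le2h$. This contradicts the choice of $r$. □

## 3. Necessary density conditions

In this section we show that the constant 2 in Theorem 2.1 is optimal. In both arguments we construct a nonzero signal $f$ that cannot be distinguished from $-f$.

### 3.1. Self-located frames

Let $Sf=\sum_i\langle f,\varphi_i\rangle\varphi_i$ be the frame operator. For a frame of $N$ vectors in dimension $n$, the numbers $\langle S^{-1}\varphi_i,\varphi_i\rangle$ have average $n/N$. The next theorem is therefore an infinite-dimensional counterpart of the bound $2n-1$ in [7, Corollary 3.5].

**Theorem 3.1.** *Every self-located frame $\{\varphi_i\}_{i\in\mathbb N}$ for an infinite-dimensional Hilbert space satisfies*

$$\limsup_{i\to\infty}\,\langle S^{-1}\varphi_i,\varphi_i\rangle\le\tfrac12.$$

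**Proof.** Let $P$ be the orthogonal projection of $\ell^2$ onto the space of coefficient sequences. Its diagonal entries are $P_{ii}=\langle S^{-1}\varphi_i,\varphi_i\rangle$. Suppose that $P_{ii}\ge c+\delta$ for infinitely many $i$, where $c>1/2$ and $\delta>0$.

Each row of $P$ tends to zero. So we can choose an infinite set $J$ of these indices, with infinite complement, such that $\sum_{i,j\in J,\,i\ne j}|P_{ij}|^2\le\delta^2$. The compression $P_J$ of $P$ to $\ell^2(J)$ then satisfies $P_J\ge cI$.

For $y\in\ell^2(J)$, put $Ly=PP_J^{-1}y$. This is a coefficient sequence, and it equals $y$ on $J$. Moreover $\|Ly\|^2=\langle P_J^{-1}y,y\rangle\le\|y\|^2/c$. Hence

$$\|(Ly)|_{J^c}\|^2\le(1/c-1)\|y\|^2.$$

Pick distinct $j_0,j_1\in J$. Let $\sigma$ be an involution of $\mathbb N$ that exchanges $j_0$ with $j_1$, and $J\setminus\{j_0,j_1\}$ with $J^c$. Define $T$ on $\ell^2(J)$ by $(Ty)_{j_0}=(Ty)_{j_1}=0$, and $(Ty)_j=(Ly)_{\sigma(j)}$ otherwise. Then $\|T\|<1$.

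So there is $y$ such that $y+Ty$ equals $1$ at $j_0$, $-1$ at $j_1$, and $0$ elsewhere. The nonzero coefficient sequence $x=Ly$ satisfies $x_{\sigma(i)}=-x_i$ for all $i$. Thus the frame is not self-located. □

**Corollary 3.2.** *If $\{\varphi_\lambda\}_{\lambda\in\Lambda}$ is a self-located frame for $PW$, then $D^-(\Lambda)\ge2$.*

**Proof.** We use the trace computation of [2,13]. The upper frame bound implies that $\Lambda$ is relatively separated. Put $\psi_\lambda=S^{-1}\varphi_\lambda$. These functions are real, and

$$\sum_\lambda\varphi_\lambda(x)\psi_\lambda(x)=1,\qquad \sum_\lambda\psi_\lambda(x)^2\le C,\qquad \|\psi_\lambda\|\le C.$$

Integrating over a large cube $Q$ gives

$$|Q|-\sum_{\lambda\in\Lambda\cap Q}\langle\psi_\lambda,\varphi_\lambda\rangle=\sum_{\lambda\in\Lambda\setminus Q}\int_Q\varphi_\lambda\psi_\lambda-\sum_{\lambda\in\Lambda\cap Q}\int_{Q^c}\varphi_\lambda\psi_\lambda.$$

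By the Cauchy–Schwarz inequality, the modulus of the right side is at most

$$C|Q|^{1/2}\Big(\sum_{\lambda\in\Lambda\setminus Q}\int_Q\varphi_\lambda^2+\sum_{\lambda\in\Lambda\cap Q}\int_{Q^c}\varphi_\lambda^2\Big)^{1/2}.$$

This is $o(|Q|)$, uniformly in the position of $Q$, because $\varphi_\lambda(x)^2\le C\prod_i(1+|x_i-\lambda_i|)^{-2}$. Theorem 3.1 now yields, for every $\delta>0$,

$$(1-o(1))|Q|\le(\tfrac12+\delta)\,\#(\Lambda\cap Q)+C_\delta.$$

The assertion follows. □

By Theorem 2.1(ii), the constants in Theorem 3.1 and Corollary 3.2 cannot be improved.

### 3.2. Self-located sets on the real line

For $d=1$, a density condition holds without the frame assumption. Call a family of disjoint bounded intervals $J_n$ *long* if

$$\sum_n\frac{|J_n|^2}{1+\operatorname{dist}(0,J_n)^2}=\infty.$$

The Beurling–Malliavin density $D_{BM}(\Gamma)$ of a locally finite set $\Gamma$ is the supremum of all $a$ for which some long family satisfies $\#(\Gamma\cap J_n)\ge a|J_n|$ for every $n$. Intervals of bounded length can be discarded from a long family. In particular $D_{BM}\le D^+$.

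**Theorem 3.3.** *Let $\Lambda\subset\mathbb R$ be locally finite. If $D_{BM}(\Lambda)<2$, and in particular if $D^+(\Lambda)<2$, then $\Lambda$ is not self-located.*

We need the Beurling–Malliavin theorem.

**Proposition 3.4** (See [3,14]). *If $\rho>\pi D_{BM}(\Gamma)$, then some nonzero function in $L^2(\mathbb R)$ with spectrum in $[-\rho,\rho]$ vanishes on $\Gamma$.*

**Proof of Theorem 3.3.** If $\Lambda$ is finite, some nonzero signal vanishes on it. Otherwise, split $\Lambda$ into pairs of consecutive points $a_j<b_j$, $j\ge1$. The intervals $I_j=[a_j,b_j]$ are disjoint, and $D_{BM}(\{a_j\})\le D_{BM}(\Lambda)/2<1$.

Apply Proposition 3.4 to $\{a_j\}$ with some $\rho<\pi$, and take a nonzero real or imaginary part. Multiply it by $\operatorname{sinc}^6(\delta x)$ with small $\delta$, and divide by a power of $1+x^2$ if it vanishes at $i$. We obtain a real $F\in PW$ such that

$$F(a_j)=0\ \text{ for all }j,\qquad F(i)\ne0,\qquad (1+|x|)^6F(x+i)\in L^2(\mathbb R).$$

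To *move* a zero $t\in I_j$ to $t'\in I_j$ means to multiply by

$$\frac{\zeta-t'}{\zeta-t}\cdot\frac{|i-t|}{|i-t'|}.$$

For fixed real $x\neq0$, the function $t\mapsto\log(|x+i-t|/|i-t|)$ has modulus at most $\log(1+|x|)$, and it has at most two critical points. Its total variation is therefore at most $6\log(1+|x|)$.

Suppose that $G$ arises from $F$ by finitely many moves, at most one in each $I_j$. Then $G$ is a real element of $PW$, and

$$|G(i)|=|F(i)|,\qquad |G(x+i)|\le(1+|x|)^6|F(x+i)|.$$

Since $\|G\|\le e^\pi\|G(\cdot+i)\|$, these functions form a bounded subset of $PW$.

Fix $n$ and consider $j\le n$. If $F$ has a second zero in $I_j$, counted with multiplicity, move it to $b_j$. The new function then vanishes at both endpoints. Otherwise, move the zero $a_j$ to a variable point $z_j\in I_j$. Denote the resulting function by $G_z$.

For an index $j$ of the second kind, $|G_z(a_j)|-|G_z(b_j)|$ is continuous in $z$. It is nonpositive when $z_j=a_j$ and nonnegative when $z_j=b_j$. By the Poincaré–Miranda theorem [12], these functions have a common zero $z$. As $G_z$ has exactly one zero in $I_j$, and that zero is simple, $G_z(a_j)G_z(b_j)\le0$. Hence $G_z(a_j)=-G_z(b_j)$ for all $j\le n$.

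Let $f$ be a weak limit point of these functions as $n\to\infty$. Then $f(i)\ne0$ and $f(a_j)=-f(b_j)$ for all $j$. So $f$ and $-f$ have the same unordered samples. □

Two questions are left open. We do not know whether a self-located set on $\mathbb R$ can have uniform density exactly 2. Also, the frame in Theorem 2.1(ii) has no uniform density. Taking $h=1$ and $r_k=8$ gives a self-located robust frame of uniform density 8, but we do not know whether frames of uniform density close to 2 can be self-located.

## 4. Nonexistence of separated self-located sets

In this section we show that oversampling cannot replace clustering. On a separated set, any two local behaviors are consistent with one and the same collection of unordered samples.

**Theorem 4.1.** *Let $\Lambda\subset\mathbb R^d$ be infinite and separated. For all real $f_0,g_0\in PW$ and $\eta,R>0$, there are real $f,g\in PW$ and a permutation $\sigma$ of $\Lambda$ such that*

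$$f(\lambda)=g(\sigma(\lambda))\ \text{ on }\Lambda,\qquad |f-f_0|,\ |g-g_0|<\eta\ \text{ on }[-R,R]^d.$$

*Consequently, no separated set is self-located.*

The proof needs three lemmas. Let $\mathcal B$ be the Banach space of real functions in $PW\cap L^1$, with norm $\|\cdot\|_1$. It is dense in the real functions of $PW$, and $\|u\|_\infty\le\|u\|_1$ on $\mathcal B$.

Every $u\in\mathcal B$ equals its convolution with a fixed Schwartz function. So $u^\sharp(x)=\sup_{|y-x|\le1}|u(y)|$ satisfies $\|u^\sharp\|_1\le C\|u\|_1$. For every $\delta$-separated set $\Gamma$, it follows that

$$\sum_{\gamma\in\Gamma}|u(\gamma)|\le C_\delta\|u\|_1,\qquad \sum_{\gamma\in\Gamma,\ |\gamma|\ge L}|u(\gamma)|\le C_\delta\int_{|x|\ge L-1}u^\sharp.\tag{4.1}$$

**Lemma 4.2.** (i) *Real data on at most $n$ points that are $\delta$-separated can be interpolated by some $u\in\mathcal B$ with $\|u\|_1$ at most $C(n,\delta)$ times the largest modulus of the data.*

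(ii) *Let $\Gamma\ni0$ be separated. There are $h_1,\dots,h_p\in\mathcal B$, with $h_s(0)=1$, such that every $\gamma\in\Gamma\setminus\{0\}$ is a zero of some $h_s$.*

**Proof.** Put $\chi_n(x)=\prod_i\operatorname{sinc}^2(x_i/2n)$. For (i), use the Lagrange functions

$$\chi_n(x-\lambda)\prod_{\lambda'\ne\lambda}\frac{1-\chi_n(x-\lambda')}{1-\chi_n(\lambda-\lambda')}.$$

They belong to $\mathcal B$, and their norms are bounded in terms of $n$ and $\delta$.

For (ii), let $L$ be large, and let $\Gamma'\ni0$ be any $L$-separated set. By (4.1), the matrix $(\chi_1(\gamma-\gamma'))_{\gamma,\gamma'\in\Gamma'}$ is within $1/2$ of the identity on $\ell^1$. Hence some element of $\mathcal B$ equals 1 at the origin and vanishes on the rest of $\Gamma'$. The points of $\Gamma$ with $|\gamma|\ge L$ split into finitely many $L$-separated sets, and we adjoin 0 to each. The finitely many remaining points are handled by (i). □

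The next lemma is the key step. It produces two families of signals whose samples differ, up to a small remainder, by one extra value. The cancellation in its proof is modeled on the switching components of discrete tomography (see [11]). We combine it with the standard treatment of Fréchet's functional equation by multi-additive maps.

**Lemma 4.3.** *Let $\Gamma\ni0$ be separated. There are finitely many $u_i,v_j\in\mathcal B$ and finite sets $U_i,V_j\subset\Gamma$ with the following properties. The list of all values $v_j(\gamma)$, $\gamma\in V_j$, is a rearrangement of the list consisting of the number 1 and all values $u_i(\gamma)$, $\gamma\in U_i$. Moreover,*

$$\sum_i\sum_{\gamma\in\Gamma\setminus U_i}|u_i(\gamma)|+\sum_j\sum_{\gamma\in\Gamma\setminus V_j}|v_j(\gamma)|<\tfrac12.\tag{4.2}$$

**Proof.** Let $\mathcal M$ be the abelian group of functions $\mu:\mathbb R\setminus\{0\}\to\mathbb Z$ with

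$$\|\mu\|=\sum_t|t|\,|\mu(t)|<\infty.$$

Let $\delta_t\in\mathcal M$ be the indicator of $t$, with $\delta_0=0$. For $u\in\mathcal B$, put $[u]=\sum_{\gamma\in\Gamma}\delta_{u(\gamma)}\in\mathcal M$. Let $\mathcal G$ be the closed subgroup generated by all $[u]$.

Give $\mathcal M/\mathcal G$ the quotient norm, and let $\theta(t)$ be the class of $\delta_t$. Then $\|\theta(t)\|\le|t|$ and

$$\sum_{\gamma\in\Gamma}\theta(u(\gamma))=0,\qquad u\in\mathcal B.\tag{4.3}$$

We prove that $\theta=0$. Write $\Delta_t\theta(s)=\theta(s+t)-\theta(s)$, and take $h_1,\dots,h_p$ from Lemma 4.2. Apply (4.3) to

$$u=sh_1+\sum_{i\in I}t_ih_i,\qquad I\subset\{1,\dots,p\},$$

and sum over $I$ with signs $(-1)^{p-|I|}$. For $\gamma\ne0$ the terms cancel in pairs, because some $h_i(\gamma)$ is zero. The terms with $\gamma=0$ give $\Delta_{t_1}\cdots\Delta_{t_p}\theta(s)=0$.

Suppose that all differences of $\theta$ of order $n+1$ vanish, where $n\ge1$. Then

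$$A(t_1,\dots,t_n)=\Delta_{t_1}\cdots\Delta_{t_n}\theta(s)$$

is independent of $s$ and additive in each variable. Taking $s=0$ gives $\|A(t)\|\le n2^n\max_i|t_i|$.

By additivity, a nonzero rational factor can be transferred from one variable to another. Using this to make the $|t_i|$ nearly equal, we get

$$\|A(t)\|\le n2^n|t_1\cdots t_n|^{1/n}.$$

This bound and additivity show that $A$ is continuous. Since the rationals are dense, $A(t)=\kappa(t_1\cdots t_n)$, where $\kappa(t)=A(t,1,\dots,1)$ is continuous and additive.

Taking $n$-th differences in (4.3), we obtain, for all $w_1,\dots,w_n\in\mathcal B$,

$$0=\sum_\gamma A(w_1(\gamma),\dots,w_n(\gamma))=\kappa\Big(\sum_\gamma w_1(\gamma)\cdots w_n(\gamma)\Big).$$

With $w_1=t\chi_1$ and $w_2=\dots=w_n=\chi_1$, the argument of $\kappa$ runs through all of $\mathbb R$. So $A=0$. By downward induction on $n$, the function $\theta$ is constant, and $\theta(0)=0$.

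Thus $\delta_1\in\mathcal G$. There are therefore finitely many $u_i,v_j$ with

$$\Big\|\delta_1+\sum_i[u_i]-\sum_j[v_j]\Big\|<\tfrac12.$$

For each $t\ne0$, match as many occurrences of $t$ on the two sides as possible. The unmatched values have total modulus less than $1/2$, so the extra value 1 is matched. Retain its pair and finitely many other pairs, enough for (4.2) to hold. The retained positions form the sets $U_i$ and $V_j$. □

We now transplant this configuration to $\Lambda$.

**Lemma 4.4.** *Let $\Lambda$ be infinite and separated. There is $B>0$ with the following property. Given $f,g\in\mathcal B$, a finite set $F\subset\Lambda$, a real number $a$, and $\eta,R>0$, there are $u,v\in\mathcal B$ and finite sets $U,V\subset\Lambda\setminus F$ such that:*

(i) *$u=v=0$ on $F$, $|u|,|v|\le\eta$ on $[-R,R]^d$, and $\|u\|_1+\|v\|_1\le B|a|+\eta$;*

(ii) *the values of $g+v$ on $V$ are a rearrangement of the number $a$ together with the values of $f+u$ on $U$;*

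(iii) *$\sum_{\lambda\in\Lambda\setminus U}|u(\lambda)|+\sum_{\lambda\in\Lambda\setminus V}|v(\lambda)|\le|a|/2+\eta$.*

**Proof.** Choose $t_n\in\Lambda$ with $|t_n|\to\infty$ such that $\Lambda-t_n$ converges on bounded sets to a separated set $\Gamma\ni0$. Apply Lemma 4.3 to $\Gamma$, and put $B=\sum_i\|u_i\|_1+\sum_j\|v_j\|_1$.

Choose terms $y_i,y_j'$ of the sequence $(t_n)$ that are far out and far from one another. Set

$$\tilde u=a\sum_iu_i(\cdot-y_i),\qquad \tilde v=a\sum_jv_j(\cdot-y_j').$$

Each point of $y_i+U_i$ is close to a unique point of $\Lambda$. Let $U$ consist of these points of $\Lambda$, and define $V$ in the same way.

Let the chosen indices and the mutual distances tend to infinity. Then $\tilde u,\tilde v\to0$ uniformly on $F\cup[-R,R]^d$. Since elements of $\mathcal B$ vanish at infinity, the value of $f+\tilde u$ at the point corresponding to $\gamma\in U_i$ tends to $au_i(\gamma)$. Likewise, the values of $g+\tilde v$ on $V$ tend to the numbers $av_j(\gamma)$. By (4.1) and (4.2), the upper limit of the sum in (iii), formed with $\tilde u$ and $\tilde v$, is at most $|a|/2$.

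The sets $F\cup U$ and $F\cup V$ have fixed cardinalities and are uniformly separated. By Lemma 4.2(i), we can correct $\tilde u$ and $\tilde v$ so that all the limiting values on these sets are attained exactly. The corrections tend to zero in $\mathcal B$. The corrected functions eventually satisfy (i)–(iii). □

**Proof of Theorem 4.1.** Start with $f,g\in\mathcal B$ that are uniformly within $\eta/2$ of $f_0,g_0$. Enumerate $\Lambda$, and choose $\eta_n>0$ with $\sum_n\eta_n<\eta/2$.

We modify $f$ and $g$ step by step. Throughout, we keep a bijection $\sigma:A\to A'$ between finite subsets of $\Lambda$, with $f(\lambda)=g(\sigma(\lambda))$ on $A$. Initially $A=A'=\emptyset$. Put

$$\mathcal E=\sum_{\lambda\in\Lambda\setminus A}|f(\lambda)|+\sum_{\lambda\in\Lambda\setminus A'}|g(\lambda)|<\infty.$$

At an odd step $n$, let $\lambda^*$ be the first point of $\Lambda\setminus A$, and put $a_n=f(\lambda^*)$. Apply Lemma 4.4 with $F=A\cup A'\cup\{\lambda^*\}$, $a=a_n$ and tolerance $\eta_n$. Replace $f,g$ by $f+u,g+v$. By (i), the samples already matched do not change. By (ii), $\sigma$ extends to a value-preserving bijection

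$$A\cup\{\lambda^*\}\cup U\longrightarrow A'\cup V.$$

By (iii), the new value of $\mathcal E$ is at most $\mathcal E-|a_n|/2+\eta_n$. At even steps, exchange the roles of $f$ and $g$.

Since $\mathcal E$ stays nonnegative, $\sum_n|a_n|<\infty$. By (i), the functions converge in $\mathcal B$, and their total change on $[-R,R]^d$ is less than $\eta/2$. Every point of $\Lambda$ eventually enters both $A$ and $A'$. The limit functions and the resulting permutation have the required properties.

Taking $f_0=0$, $g_0=\varphi_0$ and $\eta=1/2$ gives $f\ne g$, so $\Lambda$ is not self-located. Finite sets are not self-located either, by Lemma 4.2(i). □
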